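\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}
\title{Real numerical shadow and splines with random knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The real numerical shadow of a real symmetric matrix $A$ of order $N$ is the
distribution of $\langle u|A|u\rangle$, where $u$ is uniform on the unit sphere
of $\R^N$. For $N\geq3$ and pairwise distinct eigenvalues, Dunkl, Gawron,
Pawela, Pucha{\l}a and {\.Z}yczkowski expressed its density as an alternating
sum of integrals between neighbouring eigenvalues. We give a short elementary
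proof of their theorem under the same hypotheses. Polar coordinates replace
pairs of neighbouring eigenvalues by independent random knots. With the knots
fixed, the distribution follows from a partial fraction expansion, and the
average over the knots requires only the arctangent integral. The proof treats
even and odd $N$ together and uses no contour integration or Stieltjes
inversion. For even $N$ it exhibits the density as an average of ordinary
$B$--splines.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $A$ be a square matrix of order $N$. The values $\langle u|A|u\rangle$
taken on unit vectors $u\in\mathbb{C}^N$ form its \emph{numerical range}.
Drawing $u$ uniformly at random turns this set into a probability space, and
the resulting measure is known as the \emph{numerical shadow} \cite{Shd1} or
\emph{numerical measure} \cite{GS}. For a non-scalar Hermitian matrix its
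density is the $B$--spline whose knots are the eigenvalues. This paper concerns
the analogous measure for real vectors.

\begin{definition}
Let $A$ be a real symmetric matrix of order $N$ and let $u$ be uniformly
distributed on the unit sphere of $\R^N$. The \emph{real shadow}
$\mathcal{P}^{\R}_A$ is the distribution of the random variable
\begin{equation}
X=\langle u|A|u\rangle .
\end{equation}
\end{definition}

The main theorem of Dunkl, Gawron, Pawela, Pucha{\l}a and {\.Z}yczkowski
\cite[Sec.~5]{DGPPZ} gives the density of $X$ when $N\geq3$ and the eigenvalues
are pairwise distinct. They first conjecture the formula by extrapolation from
the top interval of the spectrum. They then compute the moments of the
conjectured density, sum their generating function, and evaluate it by
integration around branch cuts, separately for odd and even $N$. Comparison
with the moments of a Dirichlet distribution completes their proof.

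The same distribution has a long history in statistics, where it was studied by
von Neumann \cite{vN} and Koopmans \cite{Koo} as the law of a ratio of Gaussian
quadratic forms. Similar alternating sums occur in Smirnov's formula for a
single quadratic form, see \cite{Mar} and the branch cut derivation in
\cite{KSW}. The variable $X$ is also a \emph{Dirichlet mean}, so it falls under
the theory of Cifarelli and Regazzini \cite{CR}, surveyed in \cite{Pit}. The
shortest earlier route to its density known to us is that of Lijoi and
Regazzini \cite[Secs.~5 and~6.1]{LR}. One computes a Stieltjes transform of
order $N/2$, lowers its order to one by an identity of Lauricella, and applies
the Stieltjes--Perron inversion formula. It then remains to pass to boundary
values under an integral sign, keeping track of the branches.

Our aim is to obtain the theorem of \cite{DGPPZ} by computing $\Pr\{X>x\}$
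directly. We group the eigenvalues into neighbouring pairs and use polar
coordinates in each of the corresponding planes. Once the angles are fixed,
each pair acts as one double eigenvalue, which we call a \emph{random knot}.
For double eigenvalues the probability is a finite sum, found by partial
fractions. The knots are independent and lie in disjoint intervals, so each
term of this sum can be averaged one factor at a time. The average of the
$j$-th term is exactly the $j$-th integral of the desired formula, sign
included.

The ingredients are classical. The finite sum for double eigenvalues, with or
without one additional simple eigenvalue, goes back to Anderson \cite{And}.
Derivations of such sums by partial fractions and exponential variables appear
in \cite{Box,DK}; see \cite{Mari} for the history of the spline case. Bausch
\cite{Bau} pairs neighbouring coefficients of a Gaussian quadratic form and
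convolves series expansions of the resulting Bessel densities. Closest in
spirit is the work on randomly weighted averages of independent variables
\cite{VA,SH,Hom}, where products of Stieltjes transforms appear and arcsine
variables on a common interval are a standard example. What we add is the
observation that, for arcsine knots on \emph{disjoint} intervals, Anderson's
sum can be averaged term by term, which leaves no transform to invert. We are
not aware of an earlier proof of the theorem along these lines.

Sections~\ref{sec:arcsine} and~\ref{sec:splines} each contain one standard
lemma, with its proof. The formula for the real shadow is stated and proved as
Theorem~\ref{th:main} in Sec.~\ref{sec:shadow}. Section~\ref{sec:repeated},
which is not needed for that proof, records what the argument gives when
eigenvalues coincide.

\section{The arcsine distribution}\label{sec:arcsine}

Let $a<b$ and let $\theta$ be uniform on $[0,2\pi)$. The law of
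\begin{equation}
S=a\cos^2\theta+b\sin^2\theta
\end{equation}
is the \emph{arcsine distribution} on $[a,b]$. It is the real shadow of
$\mathrm{diag}(a,b)$.

\begin{lemma}\label{lem:arcsine}
Put $q(s)=(s-a)(s-b)$. The variable $S$ has density $\pi^{-1}|q(s)|^{-1/2}$ on
$(a,b)$, and
\begin{equation}
\E\left[\frac1{s-S}\right]=
\begin{cases}
\phantom{-}|q(s)|^{-1/2}, & s>b,\\
-|q(s)|^{-1/2}, & s<a.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we may take $\theta$ uniform on $(0,\pi/2)$. There
$dS/d\theta=2(b-a)\sin\theta\cos\theta=2|q(S)|^{1/2}$, which gives the density.
For $s\notin[a,b]$ the substitution $v=\tan\theta$ yields
\[
\E\left[\frac1{s-S}\right]
=\frac2\pi\int_0^\infty\frac{dv}{(s-a)+(s-b)v^2}=\pm|q(s)|^{-1/2},
\]
where the sign is the common sign of $s-a$ and $s-b$.
\end{proof}

\section{Exponential variables and B--splines}\label{sec:splines}

For every real exponent $p$ we write $y_+^p=y^p$ if $y>0$ and $y_+^p=0$
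otherwise. Empty products equal $1$.

\begin{lemma}\label{lem:exp}
Let $R_0,\dots,R_{m-1}$ be independent exponential variables of mean $1$ and
let $c_0,\dots,c_{m-1}$ be distinct nonzero real numbers. For $t\geq0$,
\begin{equation}
\Pr\Big\{\sum_j c_jR_j>t\Big\}=\sum_{j:\,c_j>0}w_j\,e^{-t/c_j},
\qquad
w_j=\frac{c_j^{\,m-1}}{\prod_{l\neq j}(c_j-c_l)}.
\end{equation}
\end{lemma}

\begin{proof}
The characteristic function of $c_jR_j$ is $(1-\mathrm{i}c_j\xi)^{-1}$, and
partial fractions give
\[
\prod_j\frac1{1-\mathrm{i}c_j\xi}=\sum_j\frac{w_j}{1-\mathrm{i}c_j\xi}.
\]
A finite signed measure is determined by its Fourier transform, so
$\Pr\{\sum_jc_jR_j>t\}=\sum_jw_j\Pr\{c_jR_j>t\}$. The last probability is
$e^{-t/c_j}$ if $c_j>0$ and $0$ if $c_j<0$.
\end{proof}

The denominators of the weights $w_j$ are those of the \emph{divided
difference} of a function $\varphi$ at distinct knots $s_0,\dots,s_{m-1}$,
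\begin{equation}
[s_0,\dots,s_{m-1}]\varphi
=\sum_{j=0}^{m-1}\frac{\varphi(s_j)}{\prod_{l\neq j}(s_j-s_l)}.
\end{equation}
For $m\geq2$ the choice $\varphi(s)=(m-1)(s-x)_+^{m-2}$ defines the
$B$--spline $\mathcal{M}(x\,|\,s_0,\dots,s_{m-1})$ of Curry and Schoenberg
\cite{CS}. Splines will serve only to interpret the result.

\section{The real shadow}\label{sec:shadow}

Let $a_1<\dots<a_N$ be the eigenvalues of $A$, and put
\[
P_N(s)=\prod_{i=1}^N(s-a_i),\qquad
m=\lfloor N/2\rfloor,\qquad \kappa=N/2-m\in\{0,\tfrac12\}.
\]
We pair the eigenvalues starting from the largest. For $0\leq j\leq m-1$ let
\[
I_j=[a_{N-2j-1},a_{N-2j}],\qquad q_j(s)=(s-a_{N-2j-1})(s-a_{N-2j}).
\]
These intervals are disjoint, and exactly $j$ of them lie to the right of
$I_j$. The eigenvalue $a_1$ is left unpaired when $N$ is odd, so for $s>a_1$
\begin{equation}\label{eq:factor}
|P_N(s)|^{1/2}=(s-a_1)^{\kappa}\prod_{l=0}^{m-1}|q_l(s)|^{1/2}.
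\end{equation}

\begin{theorem}\label{th:main}
Let $A$ be a real symmetric matrix of order $N\geq3$ with eigenvalues
$a_1<\dots<a_N$. For $a_1\leq x\leq a_N$,
\begin{equation}\label{eq:tail}
\Pr\{X>x\}=\frac1\pi\sum_{j=0}^{m-1}(-1)^j
\int_{I_j}\frac{(s-x)_+^{N/2-1}}{|P_N(s)|^{1/2}}\,ds .
\end{equation}
The real shadow $\mathcal{P}^{\R}_A$ is supported on $[a_1,a_N]$, where it has
the density
\begin{equation}\label{eq:density}
f(x)=\frac{N-2}{2\pi}\sum_{j=0}^{m-1}(-1)^j
\int_{I_j}\frac{(s-x)_+^{N/2-2}}{|P_N(s)|^{1/2}}\,ds .
\end{equation}
\end{theorem}

Equation \eqref{eq:density} combines the two formulas in the main theorem of
\cite{DGPPZ}, where the restriction of $|P_N|^{-1/2}$ to $I_j$ is called $g_j$.
Indeed, if $a_{N-2M}\leq x<a_{N-2M+1}$, only the full integrals over
$I_0,\dots,I_{M-1}$ contribute. If $a_{N-2M-1}\leq x<a_{N-2M}$, there is in
addition the term $j=M$, integrated from $x$ to $a_{N-2M}$. In both versions
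the value at the single point $x=a_2$ is $+\infty$ when $N=3$.

\begin{proof}
\emph{Polar coordinates.}
Work in an orthonormal eigenbasis of $A$ and take $u=G/\|G\|$, where
$G_1,\dots,G_N$ are independent standard normal variables. Write
\begin{equation}\label{eq:knots}
\begin{gathered}
(G_{N-2j-1},G_{N-2j})=\sqrt{2R_j}\,(\cos\theta_j,\sin\theta_j),\\
S_j=a_{N-2j-1}\cos^2\theta_j+a_{N-2j}\sin^2\theta_j .
\end{gathered}
\end{equation}
Let $Y=G_1^2/2$ if $N$ is odd and $Y=0$ if $N$ is even. Then $R_j$ is
exponential of mean $1$, the knot $S_j$ is arcsine on $I_j$, and
$\E[e^{-\lambda Y}]=(1+\lambda)^{-\kappa}$ for $\lambda\geq0$. All the variables
$R_j$, $S_j$, $Y$ are independent. The event $X>x$ is the event
$\sum_i(a_i-x)G_i^2>0$, that is,
\begin{equation}\label{eq:event}
\sum_{j=0}^{m-1}(S_j-x)R_j>(x-a_1)Y .
\end{equation}

\emph{Fixed knots.}
Fix $x\in[a_1,a_N]$. The numbers $c_j=S_j-x$ are distinct and almost surely
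nonzero. Condition on the knots and on $Y$, and apply Lemma~\ref{lem:exp} with
$t=(x-a_1)Y\geq0$. For $c_j>0$ the average of $e^{-t/c_j}$ over $Y$ is
\[
\Big(1+\frac{x-a_1}{S_j-x}\Big)^{-\kappa}
=\Big(\frac{S_j-x}{S_j-a_1}\Big)^{\kappa}\leq1 .
\]
Since $m-1+\kappa=N/2-1$, we obtain
\begin{equation}\label{eq:conditional}
\Pr\{X>x\mid S_0,\dots,S_{m-1}\}
=\sum_{j=0}^{m-1}\frac{\varphi_x(S_j)}{\prod_{l\neq j}(S_j-S_l)},
\end{equation}
where $\varphi_x(s)=(s-x)^{N/2-1}(s-a_1)^{-\kappa}$ for $s>x$ and
$\varphi_x(s)=0$ for $s\leq x$. This function is bounded on $[a_1,a_N]$.

\emph{Average over the knots.}
Let $\varphi$ be any bounded Borel function on $[a_1,a_N]$. The differences
$S_j-S_l$ are bounded away from zero, so Fubini's theorem allows us to fix
$S_j=s$ and average over the other knots first. They are independent, and by
Lemma~\ref{lem:arcsine} the factor $1/(s-S_l)$ has mean $\pm|q_l(s)|^{-1/2}$.
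The minus sign occurs for the $j$ intervals to the right of $I_j$. Integrating
against the density $\pi^{-1}|q_j(s)|^{-1/2}$ of $S_j$ gives
\begin{equation}\label{eq:average}
\E\left[\frac{\varphi(S_j)}{\prod_{l\neq j}(S_j-S_l)}\right]
=\frac{(-1)^j}{\pi}\int_{I_j}\varphi(s)\prod_{l=0}^{m-1}|q_l(s)|^{-1/2}\,ds .
\end{equation}
By \eqref{eq:average} and \eqref{eq:factor}, the expectation of
\eqref{eq:conditional} is \eqref{eq:tail}.

Finally, since $N>2$, for $s\leq a_N$ we have
\[
(s-x)_+^{N/2-1}=\frac{N-2}{2}\int_x^{a_N}(s-y)_+^{N/2-2}\,dy .
\]
Insert this in each of the finite integrals in \eqref{eq:tail}. By Tonelli's
theorem every term of $f$ is integrable on $[a_1,a_N]$, and
$\Pr\{X>x\}=\int_x^{a_N}f(y)\,dy$ for all $x$ in this interval. As
$a_1<X\leq a_N$ almost surely, $f$ is the density of $X$.
\end{proof}

In \cite{DGPPZ} the real shadow is regarded as a generalized $B$--spline. For
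even $N$ it is an average of ordinary ones.

\begin{corollary}\label{cor:spline}
If $N=2m\geq4$ and $a_1<\dots<a_N$, then for $a_1\leq x\leq a_N$
\begin{equation}
f(x)=\E\big[\mathcal{M}(x\,|\,S_0,\dots,S_{m-1})\big],
\end{equation}
where the knots $S_j$ are independent and arcsine on $I_j$.
\end{corollary}

\begin{proof}
Take $\varphi(s)=(m-1)(s-x)_+^{m-2}$ in \eqref{eq:average}, sum over $j$, and
compare with \eqref{eq:density}.
\end{proof}

No knot ever falls in a gap between the intervals $I_j$. This explains the
fact, noted in \cite{vN,DGPPZ}, that for even $N$ the density is a polynomial
of degree at most $N/2-2$ on each gap.

\subsection{Examples}

For $N=3$ there is a single knot $S_0\in[a_2,a_3]$, and \eqref{eq:conditional}
gives, for $a_1\leq x\leq a_3$,
\begin{equation}
\Pr\{X>x\}=\E\left[\frac{(S_0-x)_+^{1/2}}{(S_0-a_1)^{1/2}}\right].
\end{equation}

For $N=4$ there are two knots, $S_1\in[a_1,a_2]$ and $S_0\in[a_3,a_4]$. Given
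these, $X$ is uniform on $[S_1,S_0]$. This interval always contains
$(a_2,a_3)$, so there the density takes the constant value
\begin{equation}
\E\left[\frac1{S_0-S_1}\right]
=\frac1\pi\int_{a_3}^{a_4}\frac{ds}{|P_4(s)|^{1/2}},
\end{equation}
which is the complete elliptic integral found in \cite{DGPPZ}.

\section{Repeated eigenvalues}\label{sec:repeated}

Distinctness of the eigenvalues is a standing assumption for the formulas of
\cite{DGPPZ}. Without it the integrals in \eqref{eq:density} may diverge, or
their intervals may shrink to points. The knots \eqref{eq:knots}, however, are
defined for every spectrum, and \eqref{eq:conditional} remains valid in the
following form.

\begin{proposition}\label{prop:repeated}
Let $A$ be a real symmetric matrix of order $N\geq3$ with eigenvalues
$a_1\leq\dots\leq a_N$. If $x\in(a_1,a_N)$ is not an eigenvalue, then
\begin{equation}
\Pr\{X>x\}=\E\big[\,[S_0,\dots,S_{m-1}]\varphi_x\,\big],
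\end{equation}
where the divided difference at coinciding knots is defined, as usual, by
continuity.
\end{proposition}

The limiting argument is given in \ref{sec:proofs}.

\section{Concluding remarks}

For $N\geq3$ and distinct eigenvalues we have derived the density of the real
shadow from polar coordinates, one partial fraction expansion and one
arctangent integral. The formula need not be known in advance, and the proof
accounts for each of its parts. The interval $I_j$ is the range of the $j$-th
knot. The weight $|P_N|^{-1/2}$ collects the density of that knot, one mean
reciprocal distance for each other knot, and, for odd $N$, a factor from the
unpaired coordinate. The sign $(-1)^j$ counts the knots to its right.

The argument relies on the fact that two real Gaussian squares add up to an
exponential variable. It is therefore adapted to the Dirichlet parameters
$1/2$ of the real shadow, and it does not replace the transform methods of
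\cite{CR,LR} for arbitrary parameters.

\appendix
\section{Proof of Proposition~\ref{prop:repeated}}\label{sec:proofs}

For $\mathbf{s}=(s_0,\dots,s_{m-1})$ in $D=(\R\setminus\{x\})^m$ put
\[
Z_{\mathbf{s}}=\sum_j(s_j-x)R_j-(x-a_1)Y .
\]
When the $s_j$ are distinct, the computation leading to \eqref{eq:conditional}
shows that
\begin{equation}\label{eq:confluent}
\Pr\{Z_{\mathbf{s}}>0\}=[s_0,\dots,s_{m-1}]\varphi_x .
\end{equation}
For every $\mathbf{s}\in D$ the variable $Z_{\mathbf{s}}$ has no atoms, so the
left side is continuous on $D$ by dominated convergence. The function
$\varphi_x$ is smooth on $\R\setminus\{x\}$, so the right side is continuous on
$D$ as well. Points with distinct coordinates are dense in $D$, and hence
\eqref{eq:confluent} holds throughout $D$. In particular its right side lies in
$[0,1]$.

Each $S_j$ either has a density or is constant and equal to an eigenvalue.
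Thus $(S_0,\dots,S_{m-1})\in D$ almost surely. The description
\eqref{eq:event} of the event $X>x$, and the independence of the knots from the
$R_j$ and $Y$, hold for every spectrum. Averaging \eqref{eq:confluent} over the
knots therefore proves the proposition. \qed

\end{document}
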